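# LIAPUNOV FUNCTIONS FOR CASCADES WITHOUT HYPERBOLICITY

Claude

*Autonomous unpublished manuscript*

Conditions are found under which a cascade inherits a strict Liapunov function from its components, even when equilibria are degenerate or fill continua. None of the conditions can be relaxed to admit a single further system. The connection weights that exclude oscillation in a Cohen–Grossberg net, for all self-weights and inputs, are also determined exactly.

## Cascades

By a *system* we mean a locally Lipschitz vector field on a Euclidean space whose forward trajectories all exist and approach one bounded set. Its flow is written $\Phi_t$. A system has a global attractor $A$, a compact invariant set attracting bounded sets uniformly [3]. Its equilibrium set $\mathcal E$ is a compact subset of $A$.

We study systems of the form

$$\dot x=F(x),\qquad \dot y=G(x,y),\tag{1}$$

and more generally

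$$\dot x^0=F^0(x^0),\qquad \dot x^j=F^j(x^0,\dots,x^j),\quad j=1,\dots,r.\tag{2}$$

Component $0$ is the *source*, component $r$ is the *sink*, and the others are *relays*. If $p$ is an equilibrium of the cascade of components $0,\dots,j-1$, then $F^j(p,\cdot)$ is a *frozen system* of component $j$.

A *Liapunov function* is a continuous function that does not increase along trajectories. It is *strict* if near each nonequilibrium point it decreases at a rate bounded away from zero. For a $C^1$ function this means $\dot L<0$ off $\mathcal E$. If a continuous $L$ merely decreases strictly along nonconstant trajectories, then $\int_0^1L\circ\Phi_t\,dt$ is strict and has the same values on $\mathcal E$.

Hirsch [1, Theorem 3] (see also [2]) takes all equilibria to be hyperbolic. He supposes that $F$ has a strict $C^1$ Liapunov function, and that one $C^1$ function $U(\xi,y)$ is a strict Liapunov function of $G(\xi,\cdot)$ for every $\xi$. His conclusion is a strict $C^1$ Liapunov function for (1). From this he extends the Cohen–Grossberg theorem [4] to block triangular weight matrices with symmetric diagonal blocks.

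For finite equilibrium sets such conclusions now follow from the theory of chain recurrence [5, 6, 7], which Welde, Kvalheim and Kumar [8] apply to cascades with hyperbolic equilibria. Aragão-Costa, Carvalho, Marín-Rubio and Planas [9] prove convergence for certain cascades with continua of equilibria. For a single flow, the obstructions to continuous and to Lipschitz strict Liapunov functions are described by Auslander [10] and by Bernardi and Florio [11]. Our aim is to find exactly what must be asked of each component.

## Liapunov functions for cascades

Let $\mathcal C$ be one of the following classes of functions: $C^k$ with $0\le k\le\infty$, or locally Hölder with a fixed exponent $\alpha\in(0,1]$. A smooth function of finitely many members of $\mathcal C$ is in $\mathcal C$. For any sequence $f_j\in\mathcal C$, the series $\sum\varepsilon_jf_j$ converges in $\mathcal C$ if the $\varepsilon_j>0$ decrease fast enough.

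We call a system

- *separated in $\mathcal C$* if it has a strict Liapunov function in $\mathcal C$, and for any two distinct equilibria some Liapunov function in $\mathcal C$ takes different values at them;
- *gradient-like* if it has a continuous strict Liapunov function $U$ with $U(\mathcal E)$ nowhere dense;
- *strongly gradient-like* if it is gradient-like and $\mathcal E$ is totally disconnected.

By Sard's theorem every smooth gradient system is gradient-like, and so is every smooth symmetric Cohen–Grossberg net. Theorem 3 below shows that analytic ones are separated in a Hölder class.

**Theorem 1** *Suppose the source of (2) is separated in $\mathcal C$, the frozen systems of the relays are strongly gradient-like, and those of the sink are gradient-like. Then (2) has a strict Liapunov function in $\mathcal C$. If the frozen systems of the sink are strongly gradient-like too, then (2) is separated in $\mathcal C$ and every trajectory converges.*

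The Liapunov functions of different frozen systems need not be related in any way, and no rate of convergence is assumed.

We follow Hirsch's idea of adding a cut-off function of $y$ to a Liapunov function of $x$. His function is $V+\delta\rho U$. Its derivative contains the indefinite term $\delta\rho\nabla_xU\cdot F$, which is missing from formula (2) of [1]. We replace $U$ by a function of $y$ alone, and build the cutoff out of Liapunov functions.

A *barrier* for a system $H$ on $\mathbf R^n$ is a $C^\infty$ function $\varphi:\mathbf R^n\to[0,1]$ whose gradient has compact support and satisfies $\nabla\varphi\cdot H\le-\varepsilon|\nabla\varphi|$ for some $\varepsilon>0$. The first lemma is a form of the familiar smoothing of Liapunov functions [7, 12].

**Lemma 1** *If $H$ is gradient-like and $H(y_0)\ne0$, there is a barrier with $\nabla\varphi(y_0)\neq0$. If $H$ is strongly gradient-like, any two equilibria are separated by a barrier.*

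**Proof** Divide $H$ by $\max(1,|H|/M)$, where $M>\max_A|H|$. This changes neither the barriers, nor the Liapunov functions, nor the flow on $A$. So we may assume $H$ is bounded.

Call a continuous function $U$ *good* if it tends to $+\infty$ at infinity, $U(\mathcal E)$ is nowhere dense, and $U$ has a continuous derivative $\dot U$ along trajectories which is negative off $\mathcal E$. Let $U_0$ be the given strict Liapunov function, and put

$$U_1(y)=\arctan U_0(y)+\sup_{t\ge0}\operatorname{dist}(\Phi_ty,A).$$

The second term is continuous because $A$ attracts bounded sets uniformly. It is a Liapunov function, vanishes on $A$, and tends to infinity at infinity. Hence for each $s\ge0$ the function $U^s=\int_s^{s+1}U_1\circ\Phi_t\,dt$ is good, and $U^s(\mathcal E)=U_1(\mathcal E)$.

We next attach a barrier to any good $U$ and any value $c$ of $U$ outside $U(\mathcal E)$. Choose $\eta>0$ so that the compact set $K=\{|U-c|\le3\eta\}$ misses $\mathcal E$. Then $\dot U\le-3\gamma$ on $K$ for some $\gamma>0$. Take $\tau>0$ small, then a smooth $u$ uniformly close to $U$, and put $g_0=\tau^{-1}\int_0^\tau u\circ\Phi_t\,dt$. This function is locally Lipschitz, and near $K$ it satisfies

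$$|g_0-U|<\eta,\qquad \dot g_0=(u\circ\Phi_\tau-u)/\tau<-2\gamma .$$

Thus $\nabla g_0\cdot H<-2\gamma$ almost everywhere near $K$. Mollifying at scale $\delta$ worsens this bound by $O(\delta)$. We obtain a smooth $g$ with $|g-U|<\eta$ and $\nabla g\cdot H\le-\gamma$ on $K$.

Let $\chi$ be smooth, equal to $0$ below $c-\eta$ and to $1$ above $c+\eta$, with $\chi'>0$ in between. Put $\varphi=\chi\circ g$ on $K$, $\varphi=0$ where $U<c-2\eta$, and $\varphi=1$ where $U>c+2\eta$. The definitions agree on overlaps and give a barrier. Its gradient is nonzero on $\{U=c\}$. At an equilibrium it equals $0$ or $1$ according as $U<c$ or $U>c$.

For the first assertion, note that $s\mapsto U^s(y_0)$ is continuous and strictly decreasing. Choose $s$ so that $c=U^s(y_0)$ is not in $U_1(\mathcal E)$.

For the second, split $\mathcal E$ into two disjoint compact sets, each containing one of the given equilibria. Let $\theta$ be smooth with compact support, equal to $1$ near the first set and $0$ near the second. If $U$ is good, so is $U+\delta\theta$ for small $\delta>0$. One of these two functions has different values at the two equilibria. Choose $c$ between those values and outside the image of $\mathcal E$. QED

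**Lemma 2** *Let $F$ be separated in $\mathcal C$, and let $N$ be a closed ball centered at an equilibrium $p$. There are $\rho,W\in\mathcal C$ with $\rho\ge0$, $\rho(p)=1$ and $\rho=0$ outside $N$, such that along every trajectory*

$$|\rho(x(t))-\rho(x(s))|\le W(x(s))-W(x(t)),\qquad s<t.\tag{3}$$

**Proof** Each point $q\ne p$ is separated from $p$ by a Liapunov function in $\mathcal C$. For an equilibrium $q$ this is assumed. Otherwise take a strict $V\in\mathcal C$, and a smooth $\theta$ supported very near $q$ with $\theta(q)=1$. For small $\delta>0$ both $V$ and $V+\delta\theta$ are Liapunov functions, and one of them separates $p$ from $q$.

By compactness there are Liapunov functions $V_1,\dots,V_m\in\mathcal C$ such that $\mathbf V=(V_1,\dots,V_m)$ satisfies $\mathbf V(p)\notin\mathbf V(\partial N)$. Take a smooth $\beta\ge0$ with compact support in $\mathbf R^m$, equal to $1$ at $\mathbf V(p)$ and to $0$ near $\mathbf V(\partial N)$. Put $\rho=\beta\circ\mathbf V$ in $N$ and $\rho=0$ outside. Put $W=\Lambda\sum V_i$, where $\Lambda$ bounds the partial derivatives of $\beta$.

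Near each point, $\rho$ coincides with either $0$ or $\beta\circ\mathbf V$. Since every $V_i$ is nonincreasing along trajectories, (3) holds on short time intervals. By addition it holds on all. QED

**Proof of Theorem 1** First consider (1), with $F$ separated in $\mathcal C$ and the frozen systems gradient-like. Let $F(p)=0$, and let $\varphi$ be a barrier for $G(p,\cdot)$ with constant $\varepsilon$. Choose a ball $N$ about $p$ such that $|G(x,y)-G(p,y)|\le\varepsilon/2$ for $x\in N$ and $y\in\operatorname{supp}\nabla\varphi$. With $\rho$ and $W$ from Lemma 2, define

$$L(x,y)=W(x)+\rho(x)\varphi(y).\tag{4}$$

Along a trajectory, (3) shows that $\rho$ has locally bounded variation, with $|d\rho|\le-dW$. Since $0\le\varphi\le1$,

$$dL=dW+\varphi\,d\rho+\rho\,\nabla\varphi\cdot G\,dt\le-\tfrac{\varepsilon}{2}\,\rho\,|\nabla\varphi|\,dt .$$

So $L$ is a Liapunov function in $\mathcal C$, and it decreases at a positive rate near every $(p,y_0)$ with $\nabla\varphi(y_0)\neq0$.

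By Lemma 1, such neighborhoods cover the set $\{F=0,\ G\neq0\}$. Take a countable subcover, with corresponding functions $L_j$, and let $V\in\mathcal C$ be a strict Liapunov function for $F$. For small $\varepsilon_j>0$, the sum $V+\sum\varepsilon_jL_j$ lies in $\mathcal C$. Every term is a Liapunov function, and near each nonequilibrium point some term decreases at a positive rate. Hence the sum is strict.

Now suppose the frozen systems are strongly gradient-like. Two equilibria with different $x$-coordinates are separated by a Liapunov function of $F$. Two equilibria over the same $p$ are separated by a function (4), by Lemma 1, since $L(p,y)=W(p)+\varphi(y)$. So (1) is separated in $\mathcal C$.

By induction the cascade of the source and the relays is separated in $\mathcal C$, and one more step adds the sink. Finally, every Liapunov function is constant on an omega limit set. In a separated system such a set therefore consists of equilibria, and indeed of only one. QED

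Summing barriers in the same way shows that a strongly gradient-like system is separated in $C^\infty$. Under Hirsch's assumptions the equilibrium sets are finite, so Theorem 1 contains his theorem, with $C^\infty$ in place of $C^1$.

Theorem 1 also covers several sources, since a product of separated systems is separated. It covers several sinks as well: add the functions obtained for each.

## Necessity of the conditions

Each hypothesis of Theorem 1 describes exactly the systems that can safely occupy the corresponding position. A system violating it can be placed there, with the other components satisfying their hypotheses, so that the conclusion fails.

**Theorem 2** *Let $H$ be a system on $\mathbf R^n$, and let $k$ be a positive integer.*

*(a) If $H$ is not separated in $\mathcal C$, then for some affine function $h$ the cascade*

$$\dot x=H(x),\qquad \dot y=(1-y^2)(y+h(x)),\quad y\in\mathbf R,\tag{5}$$

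*has no strict Liapunov function in $\mathcal C$.*

*(b) If $H$ is not gradient-like, there is a cascade*

$$\dot x=F(x),\qquad \dot y=H(y)+\theta(y)h(x)\tag{6}$$

*with no continuous strict Liapunov function. Here $F$ is polynomial with $x\cdot F(x)<0$ for $x\ne0$, $\theta$ is smooth, $h$ is $C^k$, and $h(0)=0$. Thus the only frozen system is $H$.*

*(c) If $H$ is not strongly gradient-like, some such cascade (6) has a nonconvergent trajectory. Feeding it into one further unit as in (5) gives a cascade with no continuous strict Liapunov function.*

We need some facts on chain recurrence. A compact invariant set $K$ is *chain transitive* if, for all $\varepsilon,T>0$, any point of $K$ can be joined to any other by finitely many trajectory pieces in $K$ of duration at least $T$, with jumps smaller than $\varepsilon$. Such a set is connected.

For a flow on a compact metric space, Conley [5] shows that the components of the chain recurrent set $R$ are chain transitive. He also constructs a Liapunov function that decreases strictly outside $R$ and maps $R$ to a nowhere dense set. Slow a system down as in Lemma 1 and extend its flow to $\mathbf R^n\cup\{\infty\}$. Then $R\subset A\cup\{\infty\}$, and we obtain:

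(∗) *If all chain transitive sets of a system consist of equilibria, it is gradient-like. If they are all single points, it is strongly gradient-like.*

Chain transitive sets are known to occur as limit sets under vanishing time-dependent perturbations [6, 13]. For (b) and (c) the perturbation must instead be a $C^k$ function of the state of a finite-dimensional stable source.

**Proof of Theorem 2** (a) The cubic term makes (5) a system. If $L$ is a strict Liapunov function for it, then $L(\cdot,1)$ and $L(\cdot,-1)$ are strict Liapunov functions for $H$. So if $H$ has none in $\mathcal C$, any $h$ will do.

Otherwise there are equilibria $p\neq q$ at which all Liapunov functions of $H$ in $\mathcal C$ agree. Choose $h(p)=2$ and $h(q)=-2$. Over $p$ an orbit runs from $y=-1$ to $y=1$, and over $q$ one runs the other way. A strict $L\in\mathcal C$ would satisfy

$$L(p,-1)>L(p,1)=L(q,1)>L(q,-1)=L(p,-1),$$

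which is impossible.

(b), (c) By (∗) there is a chain transitive set $K$ containing two distinct points $a,b$. In case (b) we can take $H(a)\ne0$. We construct a trajectory of (6) whose limit set contains $(0,a)$ and $(0,b)$. This proves (b). It also shows that (6) is not separated in $C^0$, so (c) follows from (a).

Let $B$ be a ball containing the $1$-neighborhood of $K$. After a constant change of time scale, $H$ has Lipschitz constant at most $1/4$ on $B$.

*Short chains.* Given a small $\varepsilon$, join $a$ to $b$ by pieces of duration at least $1/\varepsilon$, with jumps smaller than $\varepsilon$. Cut each piece into equal steps of duration between $1$ and $1+2\varepsilon$. In the resulting sequence, each point lies within $O(\varepsilon)$ of the $\Phi_1$-image of its predecessor. This remains true if we move each point to a nearest point of an $\varepsilon$-net of $K$ that contains $a,b$ and has $O(\varepsilon^{-n})$ points. After deleting loops, the sequence has length $O(\varepsilon^{-n})$.

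Do this from $a$ to $b$ and back for $\varepsilon=2^{-l}$, for all large $l$, and concatenate. We get points $y_1,y_2,\dots$ of $K$, among which $a$ and $b$ recur infinitely often. Stage $l$ ends at an index $O(2^{ln})$, so the errors $w_j=y_{j+1}-\Phi_1(y_j)$ satisfy

$$|w_j|\le\min(1/4,\ Cj^{-1/n}).$$

*Pulses.* Let $\kappa\ge0$ be continuous on $[0,1]$ with integral $1$, and let $|v|\le1/2$. By Gronwall's inequality, the solution of $\dot y=H(y)+\kappa(t)v$ with $y(0)=y_j$ stays within $e^{1/4}|v|$ of $\Phi_t(y_j)$, and hence in $B$. Therefore $y(1)=\Phi_1(y_j)+v+e(v)$, where $e$ is continuous and $|e(v)|\le|v|/2$. Brouwer's theorem, applied to $v\mapsto w_j-e(v)$, gives a vector $v_j$ with $|v_j|\le2|w_j|$ for which $y(1)=y_{j+1}$.

*The source.* Fix an integer $m>3n(k+1)$, and write $\|\cdot\|$ for distance to the integers. By the Borel–Cantelli lemma there are $\omega_1,\dots,\omega_m\in(0,1)$ and $c>0$ with $\max_l\|q\omega_l\|\ge c|q|^{-2/m}$ for all integers $q\neq0$. Put $\omega_0=1$. For real $|\tau|\ge1/2$, let $q$ be a nearest nonzero integer. Then $\|q\omega_l\|\le\|\tau\omega_l\|+\|\tau\omega_0\|$, whence

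$$\max_{0\le l\le m}\|\tau\omega_l\|\ge c'|\tau|^{-2/m}.\tag{7}$$

Define $F$ on $\mathbf C^{m+1}$ by $\dot x_l=(2\pi i\omega_l-|x|^{2m})x_l$. It has the trajectory

$$x_l(t)=(m+1)^{-1/2}\,(2mt)^{-1/(2m)}\,e^{2\pi i\omega_lt},\qquad t\ge1 .$$

Put $t_j=j+\frac12$ and $\delta_j=c''j^{-3/m}$. If $c''>0$ is small, then

$$|x(t)-x(t_j)|\ge3\delta_j\quad\text{whenever } t\ge1,\ |t-t_j|\ge\tfrac12 .\tag{8}$$

Indeed, for $t\ge2t_j$ the two norms differ by at least a constant times $j^{-1/(2m)}$. For $t\le2t_j$ both norms are at least a constant times $j^{-1/(2m)}$, and by (7) the directions differ by at least a constant times $j^{-2/m}$.

*The coupling.* Let $\beta\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Put $\beta_j(x)=\beta((x-x(t_j))/\delta_j)$. By (8) these functions have disjoint supports that miss the origin, and $\beta_j(x(t))$ vanishes outside $(j,j+1)$. Since $x(t)$ has bounded speed, $\mu_j=\int\beta_j(x(t))\,dt$ is at least a constant times $\delta_j$.

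Choose $v_j$ as above for the pulse $\kappa(t)=\beta_j(x(j+t))/\mu_j$, and set

$$h=\sum_j v_j\beta_j/\mu_j .$$

The $j$th term has $C^k$ norm $O(j^{-1/n}\delta_j^{-k-1})$, which tends to $0$ by the choice of $m$. The supports being disjoint, $h$ is $C^k$, and $h(0)=0$.

Take $\theta$ smooth with compact support and equal to $1$ on $B$. Once $y$ meets $\operatorname{supp}\theta$, it stays in the forward $H$-orbit of that set, which is bounded. Otherwise $y$ follows $H$. So (6) is a system. Its trajectory through $(x(1),y_1)$ passes through every $(x(j),y_j)$. QED

The cascade (5) also shows that Theorem 1 goes beyond Conley's theorem. If $p$ and $q$ lie in a connected set of equilibria of $H$, the two orbits used in part (a) form a hysteresis loop and are chain recurrent. Conley's function is constant on them. Yet (5) has a strict Liapunov function whenever $H$ is separated.

## Analytic sources

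Łojasiewicz [14] proved that bounded analytic gradient trajectories have finite length, and Forti and Tesi [15] applied his method to symmetric nets. The same inequality shows that such systems can serve as sources, whatever their equilibrium sets. There is, however, an unavoidable loss of smoothness.

**Theorem 3** *(a) Let $F=-M(x)\nabla V(x)$ be a system, with $V$ real analytic and $M$ continuous with positive definite symmetric part. Then $F$ is separated in some Hölder class. In particular, any cascade of $F$ into smooth gradient systems has a locally Hölder strict Liapunov function.*

*(b) There is a cascade of two polynomial gradient systems, on $\mathbf R^4\times\mathbf R$, with no locally Lipschitz strict Liapunov function.*

**Proof** (a) The function $V$ is strict. By the Łojasiewicz inequality, each equilibrium $p$ has a neighborhood $N$ in which $|\nabla V|\ge c|V-V(p)|^{1-\alpha}$, with $c>0$ and $0<\alpha<1$. Since $\mathcal E$ is compact, one $\alpha$ serves for all $p$.

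The function $\psi=\operatorname{sgn}(V-V(p))\,|V-V(p)|^\alpha$ is a locally $\alpha$-Hölder Liapunov function. In $N$ it satisfies $\dot\psi\le-c'|F|$ off the level $V=V(p)$, which a nonconstant trajectory meets at most once. Given $q\neq p$, take a smooth $\theta$ with compact support in $N$, with $\theta(p)=1$ and $\theta(q)=0$. For small $\delta>0$, both $\psi$ and $\psi+\delta\theta$ are Liapunov functions, and one of them separates $p$ from $q$. Now apply Theorem 1.

(b) For $w\in\mathbf R^2$ and $r,u\in\mathbf R$, let

$$V=(|w|^2-1)^2+u^3-3ur^6+\tfrac12w_2(3-|w|^2)r^9+u^6+r^{38}.$$

By Young's inequality $V\to\infty$ at infinity. A polynomial has finitely many critical values, so the critical set is compact and $-\nabla V$ is a system. The cylinder $w=(\cos s,\sin s)$ is invariant, and on it

$$\dot s=-r^9\cos s,\qquad \dot r=18ur^5-9r^8\sin s-38r^{37},\qquad \dot u=3r^6-3u^2-6u^5 .$$

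Let $p_\pm$ be the equilibria with $s=\pm1$ and $r=u=0$. By Theorem 2(a), it suffices to show that $f(p_+)=f(p_-)$ for every locally Lipschitz Liapunov function $f$ of $-\nabla V$. Along any $C^1$ path $\gamma$ in a fixed bounded set, $f$ increases at a rate at most $C|\dot\gamma+\nabla V(\gamma)|$.

Fix a small $\delta>0$, and start at $s=1$, $r=\delta$, $\kappa=1$. Hold $u=\kappa r^3$, where $\kappa=\pm1$, and let $s$ and $r$ obey their equations. Then

$$\dot r=9r^8(2\kappa-\sin s)-38r^{37}.$$

For $\delta\le|r|\le2\delta$ this has the sign of $\kappa$ and size comparable to $\delta^8$. Reverse $\kappa$ whenever $r$ reaches an end of $[\delta,2\delta]$.

The variable $s$ decreases to $-1$ in time $O(\delta^{-9})$, during which there are $O(\delta^{-2})$ reversals. Each reversal moves $u$ by $O(\delta^3)$. Between reversals the velocity differs from $-\nabla V$ only in the $u$-component, and there by $3\kappa r^2\dot r+6\kappa r^{15}=O(\delta^{10})$. So the total increase of $f$ is $O(\delta)$. Letting $\delta\to0$ gives $f(p_-)\le f(p_+)$.

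With $r\in[-2\delta,-\delta]$ instead, $s$ increases. The same argument, starting from $s=-1$, gives $f(p_+)\le f(p_-)$. QED

The cascade in (b) satisfies Hirsch's hypotheses with polynomial $V$ and $U$, apart from hyperbolicity. So his $C^1$ conclusion cannot be kept in (a).

## Cohen–Grossberg cascades

Consider the net

$$\dot x_i=a_i(x)\,e_i(x),\qquad e_i(x)=b_i(x_i)-\sum_kc_{ik}d_k(x_k)+I_i .\tag{9}$$

The functions are $C^1$, with $a_i>0$, $d_i$ bounded, $d_i'>0$, and $b_i(s)\to\mp\infty$ as $s\to\pm\infty$. Every trajectory enters a fixed cube, so (9) is a system. Unlike those in [1, Theorem 4], the amplification factors $a_i$ may depend on all the variables.

As in [1], the *basic subnets* are the strongly connected components of the graph of nonzero weights. We order them so that $[c_{ik}]$ is lower block triangular. Call a matrix *admissible* if on each basic subnet there are numbers $m_i>0$ with $m_ic_{ik}=m_kc_{ki}$. This is Hirsch's condition up to diagonal scaling, and it does not involve the self-weights $c_{ii}$.

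The sufficient condition comes from a standard chain recurrence argument.

**Theorem 4** *If $[c_{ik}]$ is admissible and (9) has countably many equilibria, then (9) is strongly gradient-like. Hence it is convergent and has a strict $C^\infty$ Liapunov function.*

**Proof** We use [13, Proposition 6.4]. Suppose a continuous function $E$ is constant along trajectories in a compact invariant set $\Lambda$, decreases strictly outside it, and $E(\Lambda)$ has empty interior. Then every chain transitive set lies in $\Lambda$.

Let $K$ be chain transitive, and let $B$ be a basic subnet. Suppose inductively that the units of earlier subnets are constant on $K$. On $K$ the units of $B$ then receive constant total inputs $\tilde I_i$ from outside $B$. The Cohen–Grossberg function

$$E=\tfrac12\sum_{i,k\in B}m_ic_{ik}d_i(x_i)d_k(x_k)-\sum_{i\in B}m_i\int_0^{x_i}(b_i(s)+\tilde I_i)\,d_i'(s)\,ds$$

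satisfies $\dot E=-\sum_{i\in B}m_ia_id_i'e_i^2$ there.

The set $\Lambda=\{x\in K:e_i(x)=0\text{ for }i\in B\}$ is compact, and is invariant by uniqueness of solutions. Any solution of the equations $e_i=0$ for the subnets up to $B$ extends to an equilibrium of (9), by the Poincaré–Miranda theorem on a large cube. So the projection of $\Lambda$ to the coordinates in $B$ is countable, and so is $E(\Lambda)$.

The quoted result, applied to the flow on $K$, gives $K=\Lambda$. Since $K$ is connected, the units of $B$ are constant on it. By induction $K$ is a point, and (∗) applies. QED

Countability cannot simply be omitted, even for smooth feed-forward nets. Let $b(s)=0$ and $d(s)=s$ on $[-2,2]$, and consider

$$\dot x_1=b(x_1),\qquad \dot x_2=b(x_2)+d(x_1),\qquad \dot x_3=x_3-x_3^3+d(x_2).$$

Let $z$ be the real root of $z^3=z+1$. It attracts the third unit globally when $x_2=1$. Hence as $\delta\downarrow0$, the trajectory from $(\delta,-1,-z)$ is within $o(1)$ of $(0,1,z)$ at time $2/\delta$. By this and the symmetric statement, any Liapunov function $L$ has equal values at $\pm(0,1,z)$, and so drops by only $o(1)$ along the way.

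But $x_3$ cannot reach $-1/2$ until $x_2\ge3/8$. The trajectory therefore spends time at least $1/4$ in $[0,1]\times[\frac38,1]\times[0,\frac12]$, which contains no equilibrium. So $L$ is not strict.

By Sard's theorem the equilibria of (9) are finite in number for almost every input $I$; compare [16]. For a generic sigmoid there are no exceptional weights or inputs at all. The dimension count below is in the spirit of Le Gal's use of generic jets [17].

**Theorem 5** *Among the bounded $C^\infty$ functions $\sigma$ with $\sigma'>0$, there is a residual set, in the Whitney topology, with the following property. Every net (9) with $b_i(s)=-\lambda_is$ and $d_i(s)=\sigma(g_is)$, where $\lambda_i,g_i>0$, has countably many equilibria. So Theorem 4 applies to all admissible matrices, of all sizes, with all inputs.*

**Proof** After rescaling, the equilibria solve an equation $x=W\sigma(x)+I$ in $\mathbf R^n$, with $\sigma$ acting on each coordinate. Put $N=n^2+n+1$. Let $Z_n\subset(\mathbf R^{3n})^N$ be the set of $(x^l,v^l,s^l)_{l\le N}$ for which some $W,I$ satisfy

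$$x^l=Wv^l+I,\qquad \det(\mathrm{Id}-W\operatorname{diag}s^l)=0\qquad(l=1,\dots,N).$$

For fixed $W$ the determinant is a nonzero polynomial in $s^l$. So $Z_n$ is semialgebraic of dimension at most $n^2+n+N(2n-1)<2nN$. It is therefore a finite union of manifolds of codimension greater than $nN$.

By the multijet transversality theorem [18, II.4.13], for a residual set of $\sigma$ the point $(x^l,\sigma(x^l),\sigma'(x^l))_{l\le N}$ avoids $Z_n$ whenever the $nN$ numbers $x^l_i$ are distinct. Intersect these residual sets over $n$, and with the open set of bounded functions with positive derivative.

For such a $\sigma$, suppose some equation has uncountably many solutions, with $n$ minimal. The solutions on a hyperplane $x_i=\text{const}$ or $x_i=x_k$ satisfy an equation of the same form in $n-1$ variables, so there are countably many of them. The solutions with $\det(\mathrm{Id}-W\operatorname{diag}\sigma'(x))\neq0$ are isolated, and so are also countable. Hence we can choose successively $N$ solutions with zero determinant and with all $nN$ coordinates distinct. This contradicts the choice of $\sigma$. QED

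Finally, the class of admissible matrices cannot be enlarged, whatever the units. That some nearly symmetric nets oscillate was shown by Di Marco, Forti and Tesi [19].

**Theorem 6** *Fix $C^2$ functions $a_i,b_i,d_i$ as above, and fix the weights $c_{ik}$ for $i\neq k$. The matrix is admissible if and only if (9) has no nonconstant periodic orbit for any self-weights and inputs.*

**Proof** If the matrix is admissible, the functions $E$ show, one subnet after another, that a periodic orbit is constant.

Conversely, choose the inputs so that $0$ is an equilibrium. The Jacobian $J$ there has off-diagonal entries $J_{jk}=-a_j(0)c_{jk}d_k'(0)$, so $J$ is admissible exactly when $[c_{jk}]$ is. By varying the self-weights and adjusting the inputs, we can add any real diagonal matrix $\Delta$ to $J$.

We claim that if every $J+\Delta$ has real spectrum, then $J$ is admissible. This follows from Gårding's argument for hyperbolic polynomials together with Al Ahmadieh's description of real stable matrices [20]. Here is a direct proof.

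Put $f(\zeta)=\det(\operatorname{diag}\zeta-J)$. For a real vector $\xi$, a positive vector $\eta$ and $t>0$, the polynomial $s\mapsto f(\xi+it\mathbf 1+s\eta)$ has no real root. Its leading coefficient does not depend on $t$, and its roots are asymptotic to $-it/\eta_j$ as $t\to\infty$. So they lie in the lower half plane for every $t>0$. Taking $s=i$ shows that $f$ has no zero with all $\operatorname{Im}\zeta_j>0$. Letting some variables tend to $i\infty$ and using Hurwitz's theorem, we get the same for every principal submatrix of $J$. The $2\times2$ submatrices give $J_{jk}J_{kj}\ge0$.

Next we show that around any cycle of distinct indices, labeled $1,\dots,m$ with $m\ge3$, the products $P=\prod J_{l,l+1}$ and $Q=\prod J_{l+1,l}$ are equal. Take a shortest cycle for which this fails, oriented so that $P\neq0$.

A chord $J_{jk}\neq0$ would split it into two shorter cycles. The identity for one of them gives $J_{kj}\ne0$, and the product of the two identities then gives $P=Q$. So there is no chord.

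The linear map $(D_l)\mapsto(J_{l,l+1}D_l-J_{l,l-1}D_{l-1})$ has determinant $P-Q\neq0$. Choose real $D_l\neq0$ whose image has positive entries. There are nonzero complex $z_l$ with $\operatorname{Im}(\bar z_lz_{l+1})=D_l$ for all $l$ modulo $m$. To find them, take $z_1,\dots,z_{m-1}$ on distinct real lines through $0$, scale them successively, and solve the last two equations for $z_m$.

With $J'$ the principal submatrix of the cycle, put $\zeta_l=(J'z)_l/z_l$. Then $\det(\operatorname{diag}\zeta-J')=0$, while

$$|z_l|^2\operatorname{Im}\zeta_l=J_{l,l+1}D_l-J_{l,l-1}D_{l-1}>0 .$$

This contradiction proves $P=Q$.

Within a basic subnet, each nonzero off-diagonal entry $J_{jk}$ lies on a cycle of nonzero entries, so $J_{jk}J_{kj}>0$. The positive ratios $J_{jk}/J_{kj}$ have product $1$ around every cycle. Hence they have the form $m_k/m_j$, and the claim follows.

Now suppose $J$ is not admissible. The set of $\Delta$ for which $J+\Delta$ has a nonreal eigenvalue is then open and nonempty. Form the product of all $\lambda_j-\lambda_k$ and all $\lambda_j+\lambda_k-2\lambda_l$, over distinct indices, where the $\lambda_j$ are the eigenvalues of $J+\Delta$. This is a polynomial in $\Delta$, and it is nonzero at large multiples of $\operatorname{diag}(1,2,4,\dots)$. Choose $\Delta$ in our open set at which it does not vanish.

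Let $\alpha+i\omega$ be an eigenvalue with the largest imaginary part. It is simple, and $\alpha$ is not an eigenvalue. Consider the nets whose Jacobians at $0$ are $J+\Delta+(\mu-\alpha)\mathrm{Id}$. At $\mu=0$ the simple eigenvalues $\pm i\omega$ cross the imaginary axis with speed $1$, and no other integer multiple of $i\omega$ is an eigenvalue. These are the hypotheses of the Hopf bifurcation theorem for $C^2$ families [21], which gives a nonconstant periodic orbit for some $\mu$. QED
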